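# Sharp Lower Bounds on Generalization Errors with Reversible Markov Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how small the uniform generalization error of a function class can be when the data form a reversible Markov chain with mixing time $\tau$. For large $\tau$ and $n\ge\tau^3$ samples, it can be smaller than the Rademacher complexity by a factor of order $\tau^{3/2}\log n$, and smaller than the error of i.i.d. sampling by a factor of order $\tau^2$. Applying one ReLU to the class can multiply it by a factor of order $\tau^2\log n$. We prove matching inequalities for all reversible chains and all bounded centered classes, so the three factors are exact up to absolute constants. In particular, the lower half of the symmetrization inequality stated by Truong (2022) is false, and we find its optimal replacement. Applications to deep networks and to empirical margin distributions are given. Without reversibility, no factor depending only on the mixing time and the spectral gap suffices.

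## 1 Introduction

For i.i.d. data and a centered class $\mathcal F$, the generalization error $\mathbb E\|P_n-P\|_{\mathcal F}$ is within a factor of two of the Rademacher complexity [3, 4]. The lower bound on the error is called *desymmetrization*. It shows that Rademacher bounds lose nothing. Together with the contraction principle, it also shows that a class which generalizes well still does so after a Lipschitz map is applied. Koltchinskii and Panchenko [2] used this to prove that an $O(n^{-1/2})$ generalization error forces the empirical margin distributions to converge at the optimal rate $n^{-1/4}$.

For dependent data, upper bounds have been obtained by blocking [5], regeneration [6, 7], and coupling or spectral methods [8, 9]. Lower bounds are well understood for a single function. On a reversible chain with absolute spectral gap $1-\lambda$, the asymptotic variance is at least $(1-\lambda)/(1+\lambda)$ times the i.i.d. variance. The chain therefore gains at most a factor $O(\sqrt\tau)$ in error, and almost nothing when $\lambda$ is small. In general, bounded partial sums come from coboundaries [10]. The closest work to our key lemma is that of Brown, Rosenthal and Zhou [11, Theorems 2.1 and 2.6]. They show that if a scalar function $h$ of a reversible chain satisfies a central limit theorem with variance $\sigma^2$, then $\operatorname{Var}(h(X_1)+h(X_2))\le4\sigma^2$. These results do not control the supremum over a class at a finite sample size.

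Truong [1, Lemma 1] stated such a bound. For Markov data and a class bounded by $M$, it reads
$$
\tfrac12R_n(\mathcal F)-\tilde A_n\le \mathbb E\|P_n-P\|_{\mathcal F},\qquad
\tilde A_n=\frac{M}{2n}\Big(\sqrt{2\tau_{\min}n\log n}+\sqrt n+4\Big), \tag{1}
$$
where $\tau_{\min}$ is at most six times the mixing time. The supplement of [1] uses (1) to extend the margin theorems of [2], with rate $(\log n/n)^{1/4}$. The proof of (1) asserts that, for any process $X$ and an independent copy $Y$, inserting random signs into $\sum_i(f(X_i)-f(Y_i))$ preserves the expected supremum. This fails for $n=2$ and $f(x)=x$ when $X_2=-X_1$ is a random sign. The upper half of [1, Lemma 1] rests on the same identity, and we do not use it.

In this work, we find the best inequality of the form (1) for reversible chains, together with the best comparison to i.i.d. sampling and the best contraction inequality. To our knowledge, none of these factors was known. Each is much larger than the single-function factor $\sqrt\tau$.

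Our proofs borrow several ideas: splitting a Markov kernel [13], adding a forward and a backward increment [12], the multiplier inequality [4, Section 2.9], and testing expanders with distance functions [15]. Two ingredients are new. The first compares two orders in which the chain can regenerate, which produces exactly independent signs. The second is a class of alternating functions whose sums cancel along typical walks on a graph of large girth.

## 2 Preliminaries

### 2.1 Mathematical Backgrounds

Let $(X_t)_{t\ge1}$ be a stationary Markov chain on a Polish space $\mathcal S$, with kernel $Q$ and marginal law $\pi$. It is *reversible* if $(X_1,X_2)$ and $(X_2,X_1)$ have the same law. Let $E_\pi$ be the kernel $E_\pi(x,\cdot)=\pi$, and put
$$
d(t)=\sup_xd_{\rm TV}(Q^t(x,\cdot),\pi),\quad t_{\rm mix}=\min\{t\ge1:d(t)\le\tfrac14\},\quad \lambda=\|Q-E_\pi\|_{L_2(\pi)\to L_2(\pi)}.
$$
We will use the condition
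$$
Q^m(x,\cdot)\ge\tfrac12\pi\qquad\text{for all }x\in\mathcal S. \tag{2}
$$
A reversible chain with $t_{\rm mix}\le\tau$ satisfies (2) with $m=2\tau$ (Lemma 9). Throughout, $\tau$ is a positive integer, and $c,C$ are positive absolute constants that may change from line to line.

Let $\|\cdot\|$ be the maximum norm on a finite-dimensional space. For a bounded random vector $\zeta$, define
$$
[\zeta]_N=\mathbb E\Big\|\sum_{j=1}^N\varepsilon_j\zeta_j\Big\|,
$$
where the $\zeta_j$ are **independent** copies of $\zeta$ and the $\varepsilon_j$ are independent Rademacher signs. For a function $H$ on $\mathcal S$, write $[H]_N=[H(X_1)]_N$. The following facts are standard.

* **(F1)** $[\cdot]_N$ is a seminorm that does not increase under conditional expectation. Hence $[H-\pi H]_N\le2[H]_N$, and $[TH]_N\le[H]_N$ for every Markov kernel $T$ with $\pi T=\pi$.
* **(F2)** The map $N\mapsto[\zeta]_N$ is nondecreasing and subadditive.
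* **(F3)** Independent centered vectors satisfy $\mathbb E\|\sum_j\zeta_j\|\le2\mathbb E\|\sum_j\varepsilon_j\zeta_j\|$ [3, Lemma 6.3].
* **(F4)** If an $L$-Lipschitz function $\varphi$ with $\varphi(0)=0$ is applied to each coordinate, then $[\varphi(\zeta)]_N\le2L[\zeta]_N$ [3, Theorem 4.12].

### 2.2 Problem settings

A *class* $\mathcal F$ is a countable, uniformly bounded set of measurable real functions on $\mathcal S$. Let $P=\pi$ and $P_n=n^{-1}\sum_{t\le n}\delta_{X_t}$. The class is *centered* if $Pf=0$ for all $f\in\mathcal F$. Define
$$
\Delta_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|P_nf-Pf|,\qquad
R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{t=1}^n\varepsilon_tf(X_t)\Big|.
$$
As in [1], $R_n$ is computed along the chain. We write $\Delta_n^{\rm iid}(\mathcal F)$ for the value of $\Delta_n(\mathcal F)$ under i.i.d. sampling from $\pi$.

Let $\operatorname{Lev}_n(f)$ be the Lévy distance between the laws of $f$ under $P_n$ and $P$. It is the infimum of all $\delta>0$ such that, for every $y$,
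$$
P\{f\le y\}\le P_n\{f\le y+\delta\}+\delta\quad\text{and}\quad P_n\{f\le y\}\le P\{f\le y+\delta\}+\delta.
$$

Labelled data are covered as well. Attaching conditionally independent labels, as in [1, Section 2.2], preserves reversibility and the mixing time.

### 2.3 Contributions

Our main contribution is to determine the following ratios, for $\tau$ above an absolute constant and $n\ge\tau^3$. Each supremum runs over reversible chains with $t_{\rm mix}\le\tau$ and centered classes, and $\mathcal F_+=\{\max(f,0):f\in\mathcal F\}$.

| Comparison | Ratio | Order of the supremum |
|---|---|---|
| Desymmetrization | $R_n(\mathcal F)/\Delta_n(\mathcal F)$ | $\tau^{3/2}\log n$ |
| Gain over i.i.d. sampling | $\Delta_n^{\rm iid}(\mathcal F)/\Delta_n(\mathcal F)$ | $\tau^2$ |
| Contraction | $\Delta_n(\mathcal F_+)/\Delta_n(\mathcal F)$ | $\tau^2\log n$ |

We also prove three further results.

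* A deep network pays the contraction factor only once, whatever its depth.
* For reversible chains, the margin rate claimed in [1] holds without its logarithm and with a sharp dependence on $\tau$.
* For non-reversible chains, that rate fails even when $t_{\rm mix}\le2$ and $\lambda$ is arbitrarily small.

## 3 Main Results

### 3.1 Bounds for General Function Classes

Our key lemma says that a vector-valued function with small partial sums is close to a coboundary, where closeness is measured on independent samples.

**Lemma 1.** *Assume (2). Let $F$ be a bounded vector-valued function with $\pi F=0$. Let $N\ge1$ and $n\ge(3m+1)N+1$, and put $D=\mathbb E\|\sum_{t\le n}F(X_t)\|$. Then there is a bounded function $B$ with $\pi B=0$ such that*
$$
[F(X_2)+B(X_2)-B(X_1)]_N\le16D. \tag{3}
$$
*If the chain is reversible, then also*
$$
[F(X_1)+F(X_2)]_N\le32D,\qquad [F]_N\le64mD. \tag{4}
$$

The proof is in Appendix A. In Appendix B we deduce the following theorem.

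**Theorem 2.** *Let the chain be reversible with $t_{\rm mix}\le\tau$, and let $n\ge8\tau$. Every centered class satisfies*
$$
\Delta_n^{\rm iid}(\mathcal F)\le C\tau^2\,\Delta_n(\mathcal F),\qquad
R_n(\mathcal F)\le C\tau^{3/2}(\log n)\,\Delta_n(\mathcal F).
$$

Both factors are attained. The examples depend on $\tau$ and $n$, and they are constructed in Appendix C.

**Theorem 3.** *There is an absolute constant $\tau_0$ such that the following holds for all $\tau\ge\tau_0$ and $n\ge\tau^3$. Each of (i) and (ii) is satisfied by some finite reversible chain with $t_{\rm mix}\le\tau$ and some finite centered class $\mathcal F$ bounded by $2$.*

*(i) The value of $\lambda$ is below any prescribed positive number, $\Delta_j(\mathcal F)\le3/j+C\tau^{-2}$ for all $j\le n$, and*
$$
\Delta_n^{\rm iid}(\mathcal F)\ge\tfrac12,\qquad R_n(\mathcal F)\ge c\tau^{-1/2},\qquad \mathbb E\sup_{f\in\mathcal F}\operatorname{Lev}_n(f)\ge c.
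$$

*(ii) With $\kappa=n^{-2/5}$,*
$$
\Delta_n(\mathcal F)\le C\kappa/\tau,\qquad R_n(\mathcal F)\ge c\kappa\sqrt\tau\log n,\qquad \Delta_n(\mathcal F_+)\ge c\kappa\tau\log n.
$$

**Remark 4.** Taking $\tau$ large and then $n$ large in (i) disproves (1), even for finite reversible chains with spectral gap close to one.

Centering a class changes $R_n$ by at most $M/\sqrt n$. Theorem 2 therefore shows that (1) holds for reversible chains and $n\ge8\tau$ once $\frac12$ is replaced by $c/(\tau^{3/2}\log n)$. For $n\ge\tau^{20}$, example (ii) has $\tilde A_n\le C\kappa/\tau$. So this coefficient has the optimal order even when the additive term is kept.

### 3.2 The generalization error of deep neural networks

We use the network model of [1, 2], with activations that vanish at zero. Let $\mathcal H_0=\mathcal H$ be a base class, and let $\sigma_j$ be $L_j$-Lipschitz with $\sigma_j(0)=0$. Define
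$$
\mathcal H_j=\mathcal H_{j-1}\cup\Big\{\sigma_j\Big(\sum_iw_ih_i\Big):h_i\in\mathcal H_{j-1},\ \|w\|_1\le b_j\Big\}.
$$
The sums are finite and the weights are rational, so these classes are countable. The next theorem bounds the error of the network by the true error of its base class along the same chain.

**Theorem 5.** *Let the chain be reversible with $t_{\rm mix}\le\tau$, and let $n\ge8\tau$. For every $l\ge1$,*
$$
\Delta_n(\mathcal H_l)\le C(\log n)\Big(\tau^2\Delta_n(\mathcal H)+\sqrt{\frac\tau n}\,\sup_{h\in\mathcal H}|Ph|\Big)\prod_{j=1}^l(2L_jb_j+1).
$$

See Appendix B for the proof. One ReLU layer gives $\Delta_n(\mathcal F_+)\le C\tau^2(\log n)\Delta_n(\mathcal F)$ for centered $\mathcal F$, which matches Theorem 3(ii). This completes the table in Section 2.3.

### 3.3 Rates for empirical margin distributions

**Theorem 6.** *Let the chain be reversible with $t_{\rm mix}\le\tau$, and let $n\ge8\tau$. Suppose that $\mathcal F$ is bounded by $M$ and that $\Delta_j(\mathcal F)\le K/\sqrt j$ for all $j\le n$. Then*
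$$
\mathbb E\sup_{f\in\mathcal F}\operatorname{Lev}_n(f)\le C\big(\tau^2K+\sqrt\tau M\big)^{1/2}n^{-1/4}.
$$

The proof is in Appendix B. The exponent $1/4$ is already optimal for i.i.d. data [2]. For $n\ge\tau^4$, the class in Theorem 3(i) satisfies the hypothesis with $K=C\sqrt n/\tau^2$, and the left side is at least $c$. Hence $\tau^2$ cannot be replaced by $o(\tau^2)$.

## 4 Extension to Non-Reversible Markov Chains

Without reversibility, the coboundary in (3) can make up almost all of $F$. Exact coboundaries live on the chain of consecutive pairs, which has $\lambda=1$. The next example shows that a small $\lambda$ does not remove the obstruction.

**Theorem 7.** *For every $\eta>0$, there is a chain on a Cantor set with $Q^2=E_\pi$ and $\lambda\le\eta$, and a centered class $\mathcal F$ bounded by $1$, such that for all $n\ge1$,*
$$
\Delta_n(\mathcal F)\le\frac2{\sqrt n},\qquad R_n(\mathcal F)\ge\frac12,\qquad \sup_{f\in\mathcal F}\operatorname{Lev}_n(f)\ge\frac12\quad\text{a.s.}
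$$

Thus the margin rate in [1] is false in its stated generality. A comparison can be recovered from Fill's multiplicative reversibilization $QQ^*$ [18], where $Q^*$ is the time-reversed kernel. Its spectral gap is $1-\lambda^2$, which is not enough by Theorem 7, but a minorization suffices.

**Theorem 8.** *Assume (2), and assume that $(QQ^*)^{m^*}(x,\cdot)\ge\frac12\pi$ for all $x$. For $n\ge3m+2$, every centered class satisfies*
$$
\Delta_n^{\rm iid}(\mathcal F)\le Cmm^*\Delta_n(\mathcal F),\qquad R_n(\mathcal F)\le Cmm^*(\log n)\Delta_n(\mathcal F).
$$

Both theorems are proved in Appendix D.

## 5 Conclusions

In this paper, we found the exact orders of the desymmetrization factor, the contraction factor and the gain over i.i.d. sampling for reversible Markov datasets. We applied them to deep networks and margin distributions, and showed that a spectral gap cannot replace reversibility. Two questions remain open: the exact orders when $n<\tau^3$, and whether $mm^*$ in Theorem 8 is optimal when $m$ and $m^*$ have different orders.

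## Appendix A. Proof of Lemma 1

**Two orders of regeneration.** Let $\mathsf P_x^k$ be the law of the $k$ states that follow $x$. By (2), $\pi$ has a jointly measurable density $\rho(x,\cdot)\le2$ with respect to $Q^m(x,\cdot)$. Define
$$
\mathsf R_x(dx_1,\dots,dx_m)=\rho(x,x_m)\,\mathsf P_x^m(dx_1,\dots,dx_m),\qquad B(x)=\int\sum_{i=1}^mF(x_i)\,d\mathsf R_x.
$$
We call a path drawn from $\mathsf R_x$ a *reset*. Its last state has law $\pi$ for every $x$, and $\mathsf R_x\le2\mathsf P_x^m$. A *step* is one transition of $Q$. Starting from $x$, consider two laws on paths of length $3m+1$:

* $\mathsf A_x^{+1}$: reset, step, reset, reset;
* $\mathsf A_x^{-1}$: reset, reset, step, reset.

Each is at most $8\mathsf P_x^{3m+1}$. Hence there is a probability kernel $\mathsf A^0$ with
$$
\mathsf P_x^{3m+1}=\tfrac1{16}\mathsf A_x^{+1}+\tfrac1{16}\mathsf A_x^{-1}+\tfrac78\mathsf A_x^0.
$$

For $j\le N$, let $\varepsilon_j$ be a Rademacher sign and let $\delta_j$ be Bernoulli$(1/8)$, all independent. After $X_1$, generate $N$ consecutive blocks, using $\mathsf A^{\varepsilon_j\delta_j}$ for block $j$. Generate any remaining states with $Q$. The resulting path has the law of the chain.

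Let $Z_0=X_1$, and let $Z_j$ be the last state of block $j$. Define a pair $(U_j,U_j')$ as follows.

* If $\delta_j=1$, then $U_j$ is the last state of the first reset. If $\varepsilon_j=1$, then $U_j'$ is the next state. If $\varepsilon_j=-1$, then $U_j'$ is an auxiliary draw from $Q(U_j,\cdot)$.
* If $\delta_j=0$, then $(U_j,U_j')$ is an auxiliary independent copy of $(X_1,X_2)$.

Given the past and $(\varepsilon_j,\delta_j)$, the pair $(U_j,U_j')$ has the law of $(X_1,X_2)$ and is independent of $Z_j$. The conditional law of $Z_j$ depends only on $Z_{j-1}$ and $\delta_j$. Therefore the pairs are i.i.d., and the three families
$$
(\varepsilon_j)_j,\qquad (U_j,U_j')_j,\qquad \big(Z_0,(\delta_j,Z_j)_j\big)
$$
are independent. Let $\mathcal A$ be the $\sigma$-field they generate.

**The conditional mean.** Different blocks interact only through the states $Z_j$. So the law of block $j$ given $\mathcal A$ is its law given $(Z_{j-1},\varepsilon_j,\delta_j,U_j,U_j',Z_j)$. For blocks with $\delta_j=0$, and for states outside the blocks, the conditional law does not involve the signs. A block with $\delta_j=1$ has three parts.

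1. The first $m$ states form a reset from $Z_{j-1}$, conditioned to end at $U_j$. Their law does not involve $\varepsilon_j$.
2. The next $m+1$ states are unaffected by conditioning on $Z_j$, because the final reset ends with law $\pi$ wherever it starts. The sum of $F$ over them has conditional mean $F(U_j')+B(U_j')$ if $\varepsilon_j=1$, and $B(U_j)+\pi F=B(U_j)$ if $\varepsilon_j=-1$.
3. For either sign, the final reset starts from a state of law $\pi$ that is independent of $(Z_{j-1},U_j,U_j')$. Its law given $Z_j$ therefore does not involve $\varepsilon_j$.

Put $W(x,y)=F(y)+B(y)-B(x)$. We have shown that
$$
\mathbb E\Big[\sum_{t\le n}F(X_t)\,\Big|\,\mathcal A\Big]=\Gamma+\frac12\sum_{j=1}^N\varepsilon_j\delta_jW(U_j,U_j'),
$$
where $\Gamma$ is a function of the second and third families only. By Jensen's inequality, the right side has expected norm at most $D$. The same holds after all signs are reversed. Taking half the difference gives
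$$
\mathbb E\Big\|\frac12\sum_j\varepsilon_j\delta_jW(U_j,U_j')\Big\|\le D.
$$
Averaging over the $\delta_j$ inside the norm gives (3). Subtracting $\pi B$ from $B$ does not change $W$.

**The reversible case.** We have $W(x,y)+W(y,x)=F(x)+F(y)$, and $W(X_2,X_1)$ has the law of $W(X_1,X_2)$. This proves the first bound in (4). Conditioning on $X_1$ gives $[F+QF]_N\le32D$.

By (2), $Q^m=\frac12E_\pi+\frac12T$ for a Markov kernel $T$ with $\pi T=\pi$. Hence $[Q^mF]_N\le\frac12[F]_N$. Now apply (F1) to the identity
$$
F=(-Q)^mF+\sum_{i=0}^{m-1}(-Q)^i(F+QF).
$$
This gives $[F]_N\le\frac12[F]_N+32mD$, which is the second bound in (4). ∎

## Appendix B. Proofs of Theorems 2, 5 and 6

We begin with two lemmas. The first is the classical bound on separation distance [14], which we prove for general state spaces.

**Lemma 9.** *A reversible chain with $t_{\rm mix}\le\tau$ satisfies (2) with $m=2\tau$.*

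*Proof.* Take a jointly measurable $\pi$-density of the absolutely continuous part of $Q^\tau(x,\cdot)$, and let $q(x,\cdot)$ be its minimum with $1$. Then $\int q(x,z)\pi(dz)\ge3/4$ for all $x$. By reversibility, $q$ is symmetric $\pi\otimes\pi$-almost everywhere. Since $ab\ge a+b-1$ on $[0,1]^2$,
$$
Q^{2\tau}(x,A)\ge\int_A\int q(x,z)q(y,z)\,\pi(dz)\,\pi(dy)\ge\tfrac12\pi(A).\qquad∎
$$

**Lemma 10.** *Let $Y_1,\dots,Y_J$ be a stationary Markov chain with marginal law $\mu$, whose kernel is at least $\frac12\mu$. Let $H$ be bounded with $\mu H=0$, and write $[H]_k=[H(Y_1)]_k$.*

*(a) If $a_1,\dots,a_J$ are independent of each other and of the chain, and $\mathbb Ee^{|a_j|}\le4$, then*
$$
\mathbb E\Big\|\sum_ja_jH(Y_j)\Big\|\le8\log(5J)\,[H]_J.
$$

*(b) If $[H]_k\le A\sqrt k$ for all $k\le J$, then $\mathbb E\|\sum_jH(Y_j)\|\le7A\sqrt J$.*

*Proof.* Write the kernel as $\frac12\mu+\frac12T$, where $\mu T=\mu$. At each step, choose between the two parts by a fair coin. The fresh draws from $\mu$ divide $\{1,\dots,J\}$ into intervals, which we call runs. Given the coins, different runs are independent and every $Y_j$ has law $\mu$.

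Condition on the coins and the $a_j$. For a run $I$, put $w_I=\sum_{j\in I}|a_j|$, and discard the runs with $w_I=0$. The sum over $I$ is the average of $w_I\operatorname{sgn}(a_j)H(Y_j)$ over an index $j\in I$ chosen with probability $|a_j|/w_I$. Choose these indices independently. By Jensen's inequality and (F3), the conditional expected norm is at most
$$
2\,\mathbb E\Big\|\sum_I\varepsilon_Iw_IH(Z_I)\Big\|\le2\int_0^\infty[H]_{\nu(u)}\,du. \tag{5}
$$
Here the $Z_I$ are i.i.d. with law $\mu$, $\nu(u)=\#\{I:w_I>u\}$, and $[H]_0=0$. The inequality in (5) follows from $w_I=\int_0^\infty\mathbf 1\{w_I>u\}du$.

For (a), the right side of (5) is at most $2[H]_J\max_Iw_I$. A given interval of length $k$ is a run with probability at most $2^{1-k}$. Also, $\mathbb Ee^{|a_j|/4}\le\sqrt2$. Thus
$$
\mathbb E\sum_Ie^{w_I/4}\le J\sum_{k\ge1}2^{1-k/2}<5J,
$$
and so $\mathbb E\max_Iw_I\le4\log(5J)$.

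For (b), take $a_j=1$. Then $\mathbb E\nu(u)\le J2^{-\lfloor u\rfloor}$. The expectation of the right side of (5) is at most $2A\sqrt J\sum_{i\ge0}2^{-i/2}\le7A\sqrt J$. ∎

In the rest of this appendix, $m=2\tau$ and $N=\lfloor(n-1)/(3m+1)\rfloor$. Since $n\ge8\tau$,
$$
1\le N\le n/\tau,\qquad n\le14\tau N.
$$
Each residue class modulo $m+1$ contains at most $J=\lceil n/(m+1)\rceil\le\min(n,7N)$ of the times $1,\dots,n$. By Lemma 9, along a residue class both $X_t$ and $(X_{t-1},X_t)$ are chains to which Lemma 10 applies.

We identify a finite class with the vector of its members. Bounds for countable classes follow by monotone convergence, and $[\mathcal G]_N$ denotes the supremum over finite subclasses of $\mathcal G$.

**Proof of Theorem 2.** Let $F=(f)_{f\in\mathcal F}$ and $D=n\Delta_n(\mathcal F)$. By (F3), (F2) and (4),
$$
n\Delta_n^{\rm iid}(\mathcal F)\le2[F]_n\le28\tau[F]_N\le C\tau^2D.
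$$

For the second bound, put $S_t=F(X_{t-1})+F(X_t)$, and set $\varepsilon_t=0$ for $t>n$. For each block start $s=1+i(m+1)$, $0\le i<J$, and each $0\le u\le m$,
$$
F(X_{s+u})=(-1)^uF(X_s)+\sum_{v=1}^u(-1)^{u-v}S_{s+v}.
$$
It follows that
$$
\sum_{u=0}^m\varepsilon_{s+u}F(X_{s+u})=a_{s,0}F(X_s)+\sum_{v=1}^ma_{s,v}S_{s+v},\qquad a_{s,v}=\sum_{u=v}^m(-1)^{u-v}\varepsilon_{s+u}.
$$
For fixed $v$, the $a_{s,v}$ are independent over $s$, and $\mathbb E\exp(|a_{s,v}|/\sqrt{m+1})\le2e^{1/2}<4$. Sum over $s$ and apply Lemma 10(a) for each $v$. Using (F2) and both bounds in (4), we obtain
$$
nR_n(\mathcal F)\le56\sqrt{m+1}\,\log(5n)\big([F]_N+m[S_2]_N\big)\le C\tau^{3/2}(\log n)D.\qquad∎
$$

**Proof of Theorem 5.** Let $\mathcal G$ be any class. Center it, and apply Lemma 10(a) with $a_j=1$ on each residue class. By (F1) and (F2),
$$
n\Delta_n(\mathcal G)\le C\tau(\log n)[\mathcal G]_N.
$$
Taking absolutely convex combinations does not increase $[\cdot]_N$. So, as in [2], (F4) gives
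$$
[\mathcal H_j]_N\le(1+2L_jb_j)[\mathcal H_{j-1}]_N.
$$
Finally, (4) applied to the centered base class gives
$$
[\mathcal H]_N\le128\tau n\Delta_n(\mathcal H)+\sqrt N\sup_{h\in\mathcal H}|Ph|.
$$
Combine the three bounds with $\mathcal G=\mathcal H_l$, and use $N\le n/\tau$. ∎

**Proof of Theorem 6.** For $k\le N$, apply (4) to the centered class with sample size $(3m+1)k+1\le\min(n,8\tau k)$. This gives
$$
[\mathcal F]_k\le C(\tau^{3/2}K+M)\sqrt k.
$$
By (F2), the same bound holds for $k\le7N$ with a larger $C$.

Let $\varphi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[1,\infty)$, and be linear in between. For $\delta>0$, let $\mathcal G$ consist of the functions $\varphi((f-y)/\delta)-1$ with $f\in\mathcal F$ and rational $y\in[-M,M]$. By (F4), $[\mathcal G]_k\le C\delta^{-1}(\tau^{3/2}K+M)\sqrt k$ for $k\le7N$. Centering and applying Lemma 10(b) on each residue class gives
$$
\Delta_n(\mathcal G)\le\frac{C(\tau^2K+\sqrt\tau M)}{\delta\sqrt n}.
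$$
Since $\mathbf 1\{f\le y\}\le\varphi((f-y)/\delta)\le\mathbf 1\{f\le y+\delta\}$, we have
$$
\sup_f\operatorname{Lev}_n(f)\le\delta+\sup_{g\in\mathcal G}|P_ng-Pg|.
$$
Take expectations and optimize over $\delta$. ∎

## Appendix C. Proof of Theorem 3

### C.1 The graphs and the class

**Lemma 11.** *For every integer $\ell\ge1$ and every prime $p\equiv1\pmod4$ with $p\ge17$, there is a $(p+1)$-regular graph $G(p,\ell)$ of girth greater than $16\ell$, whose vertex set $V$ satisfies $p^{8\ell}\le|V|\le p^{C\ell}$. Its simple random walk satisfies $\lambda\le2/\sqrt p$ and $d(C_1\ell)\le1/12$, where $C_1$ is an absolute integer constant.*

*Proof.* Linnik's theorem [17] states that the least prime congruent to $1$ modulo $a\ge2$ is at most $a^C$. Let $q$ be this prime for $a=4p^{8\ell}$. Then $q>p^{8\ell}$ and $q\equiv1\pmod4$. By quadratic reciprocity, $p$ is a square modulo $q$.

For such $p$ and $q$, [16] gives a connected $(p+1)$-regular graph on $q(q^2-1)/2$ vertices with girth at least $2\log_pq$. All its adjacency eigenvalues other than $p+1$ have modulus at most $2\sqrt p$. The last claim follows from $d(t)\le\frac12\sqrt{|V|}\,\lambda^t$ and $\lambda\le p^{-1/4}$. ∎

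In this appendix, $\ell$ and $n$ are fixed, and $o(1)$ refers to $p\to\infty$. A ball of radius $r$ has at most $2p^r$ vertices. We call a walk $v_1,\dots,v_j$ *straight* if
$$
\operatorname{dist}(v_s,v_t)\ge\min(|s-t|,3\ell)\qquad\text{for all }s,t.
$$

**Lemma 12.** *The first $n$ states of the simple random walk are straight with probability $1-o(1)$.*

*Proof.* The walk backtracks with probability at most $n/p$. By the girth bound, every non-backtracking segment of at most $8\ell$ steps is a geodesic. If $|s-t|>8\ell$, then
$$
\mathbb P\{\operatorname{dist}(v_s,v_t)\le3\ell\}\le2p^{3\ell}\big(|V|^{-1}+\lambda^{8\ell}\big)=o(1).
$$
A union bound finishes the proof. ∎

For $z\in V$, define the alternating tent
$$
\psi_z(v)=(-1)^{\operatorname{dist}(v,z)}\Big(1-\frac{\operatorname{dist}(v,z)}\ell\Big)_+.
$$
For $k\le n$, let $\mathcal T_k$ consist of all sums $\sum_{z\in Z}\pm\psi_z$, where $|Z|\le k$ and the points of $Z$ are at pairwise distance at least $3\ell$. These functions are bounded by $1$, and their supports have measure $o(1)$, uniformly over the class. Centering them therefore changes each quantity in Theorem 3 by $o(1)$. We estimate these quantities for $\mathcal T_k$, and then take $\mathcal F$ to be its centered version with $p$ large.

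**Lemma 13.** *If $v_1,\dots,v_j$ is straight and $f\in\mathcal T_k$, then*
$$
\Big|\sum_{t<j}\big(f(v_t)+f(v_{t+1})\big)\Big|\le\frac2\ell\min\Big(k,1+\frac j\ell\Big).
$$

*Proof.* Fix a center $z$. The closed ball of radius $\ell$ about $z$ induces a tree. For an edge $vw$, the sum $\psi_z(v)+\psi_z(w)$ vanishes unless the edge belongs to this tree. For a tree edge between depths $i$ and $i+1$, it equals $(-1)^i/\ell$.

Suppose that the walk meets the ball. Its first and last visits are at distance at most $2\ell$, so by straightness they are at most $2\ell$ steps apart. By the girth bound, the walk between them is the path in the tree. Along this path the depth first decreases and then increases. On each of these two parts the contributions alternate in sign, so $z$ contributes at most $2/\ell$ in absolute value.

Visits to the balls of different centers are at least $\ell$ steps apart. Hence the walk meets at most $\min(k,1+j/\ell)$ balls. ∎

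We will combine Lemma 13 with the identity
$$
2\sum_{t=1}^jf(X_t)=f(X_1)+f(X_j)+\sum_{t<j}\big(f(X_t)+f(X_{t+1})\big). \tag{6}
$$
Both chains below have $t_{\rm mix}\le C_2\ell$ for an absolute integer constant $C_2\ge C_1$. We take $\ell=\lfloor\tau/C_2\rfloor$, so that $c\tau\le\ell\le\tau$ once $\tau_0$ is large.

### C.2 Proof of part (i)

Use the simple random walk on $G(p,\ell)$ and the class $\mathcal T_n$. Then $\lambda=o(1)$. By Lemmas 12 and 13 and by (6),
$$
j\Delta_j(\mathcal T_n)\le2+j/\ell^2+o(1)\qquad(j\le n).
$$

With probability $1-o(1)$, the points of an i.i.d. sample of size $n$ are at pairwise distance at least $3\ell$. The sum of the tents centered at these points then has empirical mean $1$. Hence $\Delta_n^{\rm iid}(\mathcal T_n)\ge1-o(1)$.

On a straight trajectory, take the centers $z_i=X_{t_i}$, where $t_i=(3i-1)\ell$ and $1\le i\le\lfloor n/(3\ell)\rfloor$. There are at least $n/(6\ell)$ of them, they are $3\ell$-separated, and
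$$
\psi_{z_i}(X_t)=(-1)^{t-t_i}\big(1-|t-t_i|/\ell\big)_+.
$$
By Khintchine's inequality, $\mathbb E_\varepsilon|\sum_t\varepsilon_t\psi_{z_i}(X_t)|\ge c\sqrt\ell$. The sign of each tent can be chosen freely, so $R_n(\mathcal T_n)\ge c/\sqrt\ell$.

Finally, $f=\sum_i\psi_{z_i}$ is at least $1/2$ at $\ell/4$ or more times near each $t_i$. Thus $P_n\{f\ge1/2\}\ge1/24$, whereas $P\{f\ne0\}=o(1)$. This gives $\operatorname{Lev}_n(f)\ge1/24-o(1)$. ∎

### C.3 Proof of part (ii)

**The chain.** We attach to each vertex a trap in which the values of $f$ cancel exactly. The state space is $V\times\{0,1,2\}$, and we call the second coordinate the *level*. Put $\theta=1/(\ell+1)$, so that $e^{-1}\le(1-\theta)^\ell\le\frac12$. The transitions are as follows.

* From $(v,0)$, go to $(v,1)$ with probability $\theta$. Otherwise make a *graph move* to $(w,0)$, where $w$ is a uniform neighbor of $v$.
* From $(v,1)$, go to $(v,0)$ with probability $\theta$, and otherwise to $(v,2)$.
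* From $(v,2)$, go to $(v,1)$.

This chain is reversible for the law that is uniform on $V$ and gives the levels weights proportional to $(1,1,1-\theta)$. The levels $I_t$ form a Markov chain. The graph moves follow an underlying simple random walk that is independent of the levels.

**The mixing time.** From any level, the chain reaches level $0$ within $2\ell$ steps with probability at least $\frac12$. So, with probability at least $e^{-3}/2$, it is at level $0$ after each of the steps $2\ell,\dots,3\ell$. This gives a Doeblin condition for $3\ell$ steps of the level chain. It also shows that each period of $3\ell$ steps contains at least $\ell$ graph moves with conditional probability at least $e^{-3}/2$.

Hence, for a large absolute $C_2$ and any starting state, two things hold after $C_2\ell$ steps. The law of the level is within $1/12$ of stationarity, and fewer than $C_1\ell$ graph moves have occurred with probability at most $1/12$. Given a level path with at least $C_1\ell$ graph moves, the law of the vertex is within $1/12$ of uniform. Therefore $t_{\rm mix}\le C_2\ell$.

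**The generalization error.** Let $k=\lceil n^{3/5}\rceil$, so that $\ell\le k\le n$. Extend each $f\in\mathcal T_k$ by $f(v,i)=(-1)^if(v)$. A transition that changes the level contributes zero to the last sum in (6). The other transitions trace an initial segment of the underlying walk. Lemmas 12 and 13 give
$$
n\Delta_n(\mathcal T_k)\le1+k/\ell+o(1)\le3k/\ell. \tag{7}
$$

**Long stays in traps.** Put $r=\lceil(\log n)/100\rceil$. Divide the transitions into $J=\lfloor(n-1)/((r+6)\ell)\rfloor$ consecutive windows of $(r+6)\ell$ steps. The *tail* of a window is the set of times of its last $r\ell$ states. Call a window *trapped* if the level is $0$ after each of its steps $2\ell,\dots,5\ell$, and is nonzero after each of its steps $6\ell,\dots,(r+6)\ell$.

A window is trapped if the chain reaches level $0$ by step $2\ell$, stays there through step $5\ell$, leaves within the next $\ell$ steps, and does not return. Given the past, this has probability at least
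$$
\tfrac12\cdot e^{-5}\cdot\tfrac12\cdot e^{-(r+1)}.
$$

Call a trapped window *good* if
$$
\sum_{t\in\text{tail}}\varepsilon_t(-1)^{I_t}\ge r\sqrt\ell/2.
$$
By the Paley–Zygmund inequality and symmetry, a sum of $\ell$ independent signs is at least $\sqrt\ell/2$ with probability at least $3/32>e^{-3}$. Splitting the tail into $r$ groups shows that a trapped window is good with conditional probability at least $e^{-3r}$.

The number of good windows therefore stochastically dominates a binomial variable with parameters $J$ and $\frac14e^{-4r-6}$. Since $\ell\le n^{1/3}$, its mean is at least $cn^{2/3-1/25}/\log n$. This exceeds $2k$ when $\tau_0$ is large. By Chebyshev's inequality, there are at least $k$ good windows with probability at least $\frac12$.

Let $\mathcal E$ be the event that this happens and that the first $n$ states of the underlying walk are straight. For large $p$, we have $\mathbb P(\mathcal E)\ge\frac13$.

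**The lower bounds.** The vertex is constant on the tail of a trapped window, and any two such tails are separated by at least $3\ell$ graph moves. On $\mathcal E$, their vertices are therefore $3\ell$-separated. Let $f\in\mathcal T_k$ be the sum of the tents at the tail vertices of the first $k$ good windows. Then $f(X_t)=(-1)^{I_t}$ on these $k$ tails, and $f(X_t)=0$ on the tails of all other trapped windows.

Given the levels and the underlying walk, $\mathcal E$ and $f$ depend only on the signs in the tails of trapped windows. All other signs contribute zero in expectation. Hence
$$
nR_n(\mathcal T_k)\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\varepsilon_tf(X_t)\Big]\ge\frac{kr\sqrt\ell}6. \tag{8}
$$
On each selected tail, $f(X_t)$ alternates between $1$ and $-1$. Since $P\max(f,0)=o(1)$,
$$
n\Delta_n\big((\mathcal T_k)_+\big)\ge\frac k3\Big\lfloor\frac{r\ell}2\Big\rfloor-o(1). \tag{9}
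$$
Dividing (7), (8) and (9) by $n$ proves part (ii). ∎

## Appendix D. Proofs of Theorems 7 and 8

**Proof of Theorem 7.** Fix $p$ as in Lemma 11 with $2/\sqrt p\le\eta$. Let $\ell_k=Ak^5$, where the integer $A$ is chosen below, and let $V_k$ be the vertex set of $G(p,\ell_k)$. Give $\Omega=\prod_{k\ge1}V_k$ the uniform product measure $\mu$. Let $T$ be the kernel that moves every coordinate independently to a uniform neighbor. Since $T$ is a tensor product, $\|T-E_\mu\|_{L_2\to L_2}\le\eta$.

Let $U_0,U_1,\dots$ be i.i.d. with law $\mu$. Given these, draw $W_t\sim T(U_{t-1},\cdot)$ independently, and put $X_t=(U_t,W_t)$. This is a stationary Markov chain on the Cantor set $\Omega^2$, with $\pi=\mu\otimes\mu$ and $Q^2=E_\pi$. Moreover, $Qh(u,w)=T\bar h(u)$, where $\bar h(w')=\int h(u',w')\mu(du')$. Hence $\lambda\le\eta$.

For $k\ge1$ and $Z\subset V_k$ with $|Z|\le k$, define
$$
g(u)=\big(1-\operatorname{dist}(u_k,Z)/\ell_k\big)_+,\qquad f(u,w)=g(u)-g(w),
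$$
with $g=0$ if $Z$ is empty. Let $\mathcal F$ consist of all these functions $f$. It is countable, centered and bounded by $1$. We have
$$
\sum_{t=1}^nf(X_t)=g(U_n)-g(W_1)+\sum_{t<n}\big(g(U_t)-g(W_{t+1})\big).
$$
The terms of the last sum are i.i.d., centered and bounded by $1/\ell_k$. For fixed $k$, the subgaussian maximal inequality bounds the expected maximum over $Z$ of its absolute value by
$$
\ell_k^{-1}\sqrt{2n\log\big(2(|V_k|+1)^k\big)}\le Ck^{-2}\sqrt{n(\log p)/A}.
$$
Choose $A$ so that these bounds sum over $k$ to at most $\sqrt n$. Then $n\Delta_n(\mathcal F)\le1+\sqrt n\le2\sqrt n$.

Now fix $n$. By the Borel–Cantelli lemma, almost surely the $k$-th coordinates of $U_0,\dots,U_n$ are $\ell_k$-separated for all large $k$. Given $\beta\in\{0,1\}^{\{0,\dots,n\}}$ and such a $k>n$, let $Z$ consist of the $k$-th coordinates of those $U_t$ with $\beta_t=1$. Then
$$
|f(X_t)-(\beta_t-\beta_{t-1})|\le1/\ell_k\qquad(1\le t\le n).
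$$
Letting $k\to\infty$ gives
$$
nR_n(\mathcal F)\ge\mathbb E\max_\beta\sum_{t=1}^n\varepsilon_t(\beta_t-\beta_{t-1})=\frac{n+1}2.
$$
For $\beta_t=t\bmod2$, we have $f(X_t)\ge1-1/\ell_k$ at all odd times. On the other hand, $P\{f\ne0\}\le4kp^{\ell_k}/|V_k|\to0$. Hence $\sup_f\operatorname{Lev}_n(f)\ge\frac12$ almost surely. ∎

**Proof of Theorem 8.** Let $N=\lfloor(n-1)/(3m+1)\rfloor$, so that $N\ge1$ and $n\le8mN$. We may assume that $\mathcal F$ is finite. Apply Lemma 1 to $F=(f)_{f\in\mathcal F}$, and put $H=F+B$. Conditioning (3) on $X_1$, and separately on $X_2$, gives
$$
[QH-B]_N\le16D,\qquad[H-Q^*B]_N\le16D.
$$
By (F1), it follows that $[B-QQ^*B]_N\le32D$. The hypothesis on $QQ^*$ gives $[(QQ^*)^{m^*}B]_N\le\frac12[B]_N$. Telescoping over $m^*$ steps yields $[B]_N\le64m^*D$.

Since $F=(H-Q^*B)+Q^*B-B$, we obtain $[F]_N\le144m^*D$. The first claim follows from
$$
n\Delta_n^{\rm iid}(\mathcal F)\le2[F]_n\le16m[F]_N.
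$$
For the second, apply Lemma 10(a) with Rademacher multipliers to each of the $m$ residue classes modulo $m$. Each contains at most $\min(n,8N)$ times, so $nR_n(\mathcal F)\le64m\log(5n)[F]_N$. ∎
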